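# Metric Dynamic Matching with Any Fixed Number of Abandonment Rates: A Constant-Factor Approximation in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Participants in a matching market differ widely in how long they will wait. Aouad and Sarıtaç (2022) model such markets with Poisson arrivals and type-specific abandonment rates. For cost minimization, they obtain a 3-approximation when costs satisfy the triangle inequality and all agents abandon at the same rate. We show that with just two rates, both their linear programming benchmark and their policy can be off by an unbounded factor.

Our main result restores a constant-factor guarantee. Suppose that costs satisfy the triangle inequality and that abandonment rates fall into $m$ classes, which may be arbitrarily far apart. We compute a policy whose expected average cost is $O(m^4)$ times that of the optimal online policy. The ratio does not depend on the number of types, the metric, or any of the rates. The running time is $(n\Delta)^{O(\log n\Delta)}$, where $n$ is the number of types and $\Delta$ is the spread of the rates and penalties. Without the triangle inequality, estimating the optimal cost within any constant factor is NP-hard, already with two abandonment rates.

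*Key words:* dynamic matching; heterogeneous abandonment; approximation algorithms; online rounding.

## 1. Introduction

A car-pooling platform serves some riders who will wait ten minutes for a shared trip and others who cancel within seconds. This difference changes the platform's problem.

When everyone is equally patient, little is lost by pairing two similar riders as soon as both are present. When patience varies, patient riders become a resource. Pairing two of them is cheap now, but it may strand two impatient riders later. The platform has to decide how many patient agents to hold, where to hold them, and whom to spend them on. With three or more levels of patience, an agent can both consume this resource and supply it to others.

Aouad and Sarıtaç (2022) introduced a Markov decision process (MDP) that captures this heterogeneity. Their reward-maximization result allows arbitrary abandonment rates. Their cost-minimization result, which is the one aimed at car-pooling, requires a single rate. A reward guarantee does not fill this gap, since a policy can collect almost all of the optimal reward while paying many times the optimal cost. This paper gives a constant-factor cost guarantee for any fixed number of patience classes.

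### 1.1. Preview of main results

**Approximation algorithm.** Theorem 1 gives an $O(m^4)$-approximation under the triangle inequality, where $m$ is the number of abandonment rates after rounding to powers of two. To our knowledge, no constant factor was known even for two rates of arbitrary ratio. The algorithm runs in quasi-polynomial time when the spread of the rates and penalties is polynomially bounded.

**Adaptive benchmark.** We replace the static linear program by a *fractional plan* that reacts to the arrival history. Each match in the plan pays a surcharge determined by its more patient endpoint. These surcharges increase the optimum by only a constant factor, and they pay for the rounding.

**Online rounding.** The main technical work is to turn a plan into actual matches. Rounding errors cannot be written off, because one abandonment may cost far more than a typical match. Nor can they be absorbed by holding extra impatient agents. We confine the errors to $O(m)$ agents at each of a set of stations, in any metric. We then use passing traffic to replace these agents by more patient ones.

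**Negative results.** With two rates, the static benchmark and the vertex-additive policy of Aouad and Sarıtaç are each off by the square root of the market size (Theorem 2). Without the triangle inequality, the optimal cost is NP-hard to estimate within any constant factor (Theorem 3).

### 1.2. Related literature

**Dynamic matching.** The closest work is Aouad and Sarıtaç (2022). We use their model and their inequality relating match rates to abandonment rates. For reward maximization, Arnosti et al. (2026) attain the optimal competitive ratio of $1/2$, and Yan and Varma (2026) rule out a polynomial-time approximation scheme for the optimal value unless P = NP.

AmaniHamedani et al. (2025) give approximation schemes for bipartite markets with one waiting side and a common abandonment rate. These cover a constant number of queues or a fixed Euclidean dimension. They give up an $\varepsilon$ fraction of the throughput, so they do not bound abandonment costs multiplicatively.

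**Matching queues.** Kohlenberg and Gurvich (2025) determine how the cost of impatience scales in a two-type queue. He et al. (2026) obtain bounded average regret under a general position condition. Ata and Xu (2025) develop a numerical method for heavy traffic. These works do not give worst-case cost ratios for general metrics.

**Spatial matching and delays.** Kanoria (2021) derives scaling laws for matching distances under uniform arrivals in the cube. Mari et al. (2022) give constant ratios for Poisson arrivals with a common delay cost. Our radii are class-dependent versions of theirs, and are related to those of Mettu and Plaxton (2003). Other tools are credited where they are used.

## 2. Modeling Approach

**The market.** There is a set $\mathcal T$ of $n$ types. Type-$i$ agents arrive as a Poisson process of rate $\lambda_i>0$. Each abandons after an independent exponential time of rate $\mu_i>0$, which is not announced in advance. Matching waiting agents of types $i$ and $j$ costs $c(i,j)=c(j,i)\ge0$. An abandonment costs $c_a(i)>0$.

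The objective is the long-run expected average cost, and $c^*$ denotes its minimum over online policies. The minimum is attained by a stationary policy $\pi^*$ (Aouad and Sarıtaç 2022, Section 2 and Appendix A.1).

**Assumption 1.** For all $i,j,k\in\mathcal T$, we have $c(i,k)\le c(i,j)+c(j,k)$ and $c_a(j)\le c_a(i)+c(i,j)$.

Two types belong to the same *class* if they have the same value of $\lceil\log_2\mu_i\rceil$. We number the classes $1,\dots,m$ from most to least patient. Let $\Delta\ge2$ bound the ratio between any two of the rates $\lambda_i,\mu_j$, and between any two penalties. Constants hidden in $O(\cdot)$ are absolute. Running times count arithmetic operations.

**Normalization.** Appendix A.1 shows that, at a loss of a factor 8, we may assume $c_a\equiv1$. We rescale time so that $\sum_i\lambda_i=1$. Each class $k$ then has a number $h_k$ such that $\mu_i\le h_k\le2\mu_i$ for its types, and $h_{k+1}\ge2h_k$.

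Set $d(i,j)=\min\{c(i,j),2\}$ for $i\ne j$, and $d(i,i)=0$. Add a *root* $\bot$ at distance 1 from every type. Then $d$ is a pseudometric. We write $B(x,r)$ for its closed balls.

**The holding problem.** It is convenient to design policies for a discrete-time problem without abandonment. In period $t$, one agent arrives, with a type $\xi_t$ drawn independently from $\lambda$. Matching two agents costs their distance, and discarding an agent costs 1. Each class-$k$ agent who remains at the end of a period costs $h_k$.

**Lemma 1.** A holding policy with average cost $H$ yields a policy for the market with average cost at most $2H+2c^*$.

*Proof.* Simulate the holding policy on the arriving types, ignoring abandonments. Execute each of its matches if both agents are still present and the match costs at most 2. Leave all other agents to abandon.

An agent of type $i$ abandons during a period with probability at most $\mu_i$, and this strands at most one partner. These events cost at most twice the holding cost.

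The only other discrepancy comes from matches within a type. They cost at most $\frac12\sum_i\lambda_i\min\{c(i,i),2\}$ per period. Since $c(i,j)\ge c(i,i)/2$, every type-$i$ agent accounts for at least $\min\{c(i,i)/4,1\}$ of the cost of $\pi^*$. The discrepancy is therefore at most $2c^*$. ∎

## 3. Adaptive Fractional Benchmark

Let $\Lambda_k(S)$ be the arrival rate of the types in $S$ whose class is at least $k$. The *level-$k$ radius* of a type $x$ is
$$\rho_k(x)=\min\Big\{1,\ \min\{r>0:\ r\,\Lambda_k(B(x,r))\ge h_k\}\Big\}.$$
It is nondecreasing in $k$. It is 1-Lipschitz in $x$, because $B(x,r)\subseteq B(x',r+d(x,x'))$. Letting $r$ increase to $\rho_k(x)$ gives
$$\rho_k(x)\cdot\Lambda_k(\{j:d(x,j)<\rho_k(x)\})\le h_k.\tag{1}$$

For types $i,j$ whose smaller class is $k$, define the surcharged cost
$$\hat c(i,j)=d(i,j)+\rho_k(i)+\rho_k(j).$$

**Lemma 2.** The matches of $\pi^*$ have average surcharged cost at most $8c^*$.

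*Proof.* Let $\bar q_i$ be the mean number of waiting type-$i$ agents. Let $x_{ij}$ be the rate of matches whose earlier agent has type $i$ and whose later agent has type $j$. The later agent must find a type-$i$ agent on arrival. Since Poisson arrivals see time averages, $x_{ij}\le\lambda_j\bar q_i$. This is constraint (3) of Aouad and Sarıtaç (2022).

We have $\hat c(i,j)\le2d(i,j)+2\rho_k(i)$, which is at most $4d(i,j)$ unless $d(i,j)<\rho_k(i)$. For fixed $i$ and $k$, inequality (1) shows that the terms $2\rho_k(i)x_{ij}$ of the remaining pairs sum to at most $2h_k\bar q_i$. Summing over $k$ up to the class of $i$ gives at most $8\mu_i\bar q_i$. Finally, $\sum_i\mu_i\bar q_i$ is the abandonment cost of $\pi^*$. ∎

**Plans.** An *action* is either a pair of types, with cost $\hat c(i,j)$, or a single type to be discarded, with cost 1. Let $A$ be the matrix recording how many agents of each type an action removes.

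A *plan* of length $T$ specifies nonnegative action vectors $x_t=x_t(\xi_1,\dots,\xi_t)$ such that
$$y_t=y_{t-1}+e_{\xi_t}-Ax_t\ge0,\qquad y_0=0.$$
The remainder $y_T$ is discarded. With $h$ denoting the vector of holding costs by type, the plan's cost per period is
$$J=\frac1T\,\mathbb E\Big[\sum_{t\le T}(\hat c\cdot x_t+h\cdot y_t)+\|y_T\|_1\Big].\tag{2}$$
We repeat the plan every $T$ periods.

**Lemma 3.** In randomized time $(n\Delta)^{O(\log n\Delta)}$, one can compute a plan of length $T=(n\Delta)^{O(1)}$ with $\mathbb E[J]=O(c^*)$. Its decisions can be evaluated within the same time bound.

The proof appears in Appendix A.2. It averages $\pi^*$ over random subsequences of the arrivals, which makes its decisions close to polynomials of logarithmic degree in the history.

## 4. Approximation Algorithm for Cost Minimization

**Theorem 1.** Under Assumption 1, for every instance with $m$ classes of abandonment rates, a randomized algorithm computes a policy with expected average cost $O(m^4)\cdot c^*$. Computing the policy, and running it at each arrival, takes time $(n\Delta)^{O(\log n\Delta)}$.

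By Lemmas 1 and 3, it suffices to round a plan of cost $J$ into a holding policy of cost $O(m^4)J$. We fix the plan. Throughout, the *rate* of a quantity is its long-run expected average per period. The rounding has four steps.

*Step 1: Stations.* We route the plan through a network of stations, so that agents deal with stations rather than with each other.

*Step 2: Decisions for individual agents.* Each agent either joins a station's stock or is matched with someone taken from a station.

*Step 3: Transport between stations.* We round the fractional shipments, keeping every stock within $O(m)$ of its fractional value.

*Step 4: Replacing impatient stock.* The extra stock might consist of very impatient agents. An exchange rule makes it affordable.

### 4.1. Step 1: Stations

For each level $k\in[m]$, scan the types with $\rho_k(x)<1$ by increasing $\rho_k(x)$. Open a level-$k$ *station* at $x$ unless one is already open within distance $4\rho_k(x)$. For a level-$k$ station $s$, write $\rho_s=\rho_k(s)$, and call $B(s,2\rho_s)$ its *zone*. Zones of the same level are disjoint.

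Every scanned type $x$ has a level-$k$ station $s_k(x)$ with
$$d(x,s_k(x))\le4\rho_k(x),\qquad \rho_{s_k(x)}\le\rho_k(x).\tag{3}$$
If $\rho_k(x)=1$, we set $s_k(x)=\bot$. With $\rho_\bot=0$, property (3) still holds.

Stations store *items*. An item is an agent or a *dummy*, and dummies have class 0. A level-$k$ station has a *main bin* of level $k$ and, if $k\ge2$, an *entry bin* of level $k-1$. A bin only ever holds items whose class is at most its level. The root acts as a station and a bin of every level. It supplies dummies, and agents sent to it are discarded.

A *move* takes mass between two bins of the same level. For distinct bins at stations $s,s'$, its *length* per unit of mass is $d(s,s')+\rho_s+\rho_{s'}$. This defines a metric on the bins of each level. A *transfer* takes mass from a station's entry bin to its main bin.

Consider an agent of type $x$ and class $\ell$. When the agent is clear, we write $\rho_k$ and $s_k$ for $\rho_k(x)$ and $s_k(x)$. Level $k$ is *near* for her if $\rho_k\le\rho_\ell/16$. Her near levels are $1,\dots,K$ for some $0\le K<\ell$.

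She has one unit of mass, which is used in two ways. She can *draw* from the main bin of $s_k$ for a near level $k$, or *deposit* into the main bin of $s_\ell$. Let $w_k$ and $\beta$ be her cumulative draws and deposits. Her *balance* is $b=1-\beta-\sum_kw_k$.

Let the plan consume the mass of each type in order of arrival. We translate it as follows.

- **(R1)** When a class-$\ell$ agent arrives, every earlier class-$\ell$ agent whose distance to her is less than that earlier agent's $\rho_\ell$ first deposits her entire balance. This mass stays on deposit until the plan consumes it.
- **(R2)** Suppose the plan matches mass $\delta$ of a class-$k$ agent $a$ with an agent $a'$ of class at least $k$. Agent $a$ deposits $\delta$, unless it is already on deposit. If $k$ is near for $a'$ and her mass is not on deposit, the mass of $a$ moves to the level-$k$ station of $a'$, who draws it. Otherwise $a'$ deposits in the same way, and both amounts are *dumped*, that is, removed from their bins.
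- **(R3)** Mass discarded by the plan is deposited, if necessary, and dumped.

An agent's *budget* is the final value of $\sum_k\rho_kw_k+\rho_\ell\beta$. It is at least $\rho_1$.

**Lemma 4.** (i) Budgets and the lengths of the moves in (R2) have rate $O(J)$.

(ii) Fix a class $\ell$ and a level-$k$ station $s$. At any time, at most one class-$\ell$ agent has positive balance, $k$ as a near level, and $s_k=s$.

*Proof.* (i) In (R2), each agent's budget grows by at most $16\delta$ times her level-$k$ radius. By (3), the move has length $O(\delta\hat c)$. In (R3), the budget grows by at most the discarded mass.

By (1), rule (R1) applies to a given agent with probability at most $h_\ell/\rho_\ell$ in each period, conditionally on the past. Its expected contribution is at most $h_\ell b$, which the plan pays as holding cost.

(ii) Take two class-$\ell$ agents for whom $k$ is near and $s_k=s$. Let their types be $x$ and $x'$, with $x$ the earlier one. Then
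$$d(x,x')\le\tfrac14\big(\rho_\ell(x)+\rho_\ell(x')\big)\le\tfrac14\big(2\rho_\ell(x)+d(x,x')\big).$$
Hence $d(x,x')<\rho_\ell(x)$, and (R1) empties the earlier balance when the later agent arrives. ∎

### 4.2. Step 2: Decisions for individual agents

We regard draws and deposits as executed continuously, so that thresholds are reached exactly. An agent is initially *undecided*. She later becomes either *stocked* or *outgoing*.

**Undecided agents.** An undecided agent waits outside the stations. The mass she draws is set aside in its bin. Her deposits are made on *credit*, since she has not physically entered a bin. Credit is initially *open*, and it may later be *covered* by a stocked agent. Two rules end this status.

- **(D1)** When the open credit at a station reaches 1, its owner with the smallest $\rho_\ell$ is stocked. With $\beta$ denoting her deposits, she covers an amount $1-\beta$ of the other agents' open credit. This is possible because her own open credit is at most $\beta$.
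- **(D2)** When an undecided agent's balance falls to $1/4$, she becomes outgoing if $\beta<1/4$. Otherwise she is stocked, and keeps $1-\beta$ as *spare* mass.

In both rules, her own credit is *settled*. Its open part is erased, and its covered part becomes spare mass of the agents who covered it.

**Stocked agents.** A stocked agent enters the main bin of $s_\ell$ as an item. From then on, her numbers serve only for bookkeeping. All her draws, past and future, are dumped. Her future deposits come first from her spare mass, and then from withdrawing cover, which reopens the credit concerned. Spare mass in excess of her balance is dumped. Her spare mass plus her cover is always at least her balance, so these rules are feasible.

**Outgoing agents.** An outgoing agent has drawn more than $1/2$. Hence $K\ge1$, and $\beta\le1/2$ at all later times. Define
$$u_k=\beta+\sum_{j=k}^Kw_j\quad(2\le k\le K),\qquad g=2\beta.$$
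These quantities lie in $[0,1]$. When she becomes outgoing, we book the following fractional operations, and we extend them as the quantities grow.

1. Remove one unit from the main bin of $s_1$.
2. For $2\le k\le K$, remove $u_k$ from the main bin of $s_k$ and add it to that station's entry bin. Move it from there to the main bin of $s_{k-1}$.
3. Add $g$ to the main bin of $s_K$.
4. Ship $\beta$ from $s_K$ to $s_\ell$, by alternating moves and transfers through $s_{K+1},\dots,s_\ell$.

The sum telescopes. The net effect is $-w_k$ at each near station $s_k$, a further $-b$ at $s_1$, and $+\beta$ at $s_\ell$.

We round $u_k$ and $g$ by systematic sampling. For each class, every station has an *exchange counter* and a *return counter*, initialized independently and uniformly in $[0,1)$. The agent adds $u_k$ to the exchange counter at $s_k$ and $g$ to the return counter at $s_K$. A counter *fires* for her if her contribution carries it across an integer. By Lemma 4(ii), contributions to a counter are never interleaved.

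She waits until it is determined which of her counters fire. She then does the following.

- She takes an item from the main bin of $s_1$.
- For $k=2,\dots,K$ in order, if her exchange counter at $s_k$ fired, she puts her item in that station's entry bin and takes one from its main bin.
- If her return counter did not fire, she is matched with the item she holds. If it fired, she puts the item in the main bin of $s_K$ and enters the main bin of $s_\ell$ herself. In that case we book her entry together with a dump of one unit.

Every item placed in a bin has class at most the bin's level. An agent's *fare* is the sum of $\rho_k$ over her physical visits to stations $s_k$, including any visit in which she enters a bin.

The *book value* of a bin is the net result of all entries of agents, booked operations, moves, transfers and dumps. For a main bin $\sigma$, let $q_\sigma$ be the total of the mass on deposit, the draws set aside, and the spare mass there. For an entry bin, let $q_\sigma=0$.

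**Lemma 5.** (i) The book value of every bin $\sigma\ne\bot$ is within $O(m)$ of $q_\sigma$.

(ii) The sum $\sum_\sigma h_{\mathrm{level}(\sigma)}q_\sigma$ has rate $O(J)$.

(iii) Fares, and the holding costs of agents outside the stations, have rate $O(m)J$.

*Proof.* (i) Each rule preserves the following identity for main bins:
$$\text{book value}=q_\sigma-(\text{open credit at }\sigma)-\sum b,$$
where the sum is over outgoing agents whose level-1 bin is $\sigma$. Indeed, a stocked agent's unit settles her credit $\beta$ and supplies $1-\beta$ of cover or spare mass. An outgoing agent's operations remove her draws and deliver her deposits, as computed above.

Open credit is at most 1, and the sum is at most $m$ by Lemma 4(ii). Entry bins have book value 0. We process one agent's mass at a time, so intermediate values differ from these by $O(1)$.

(ii) Mass on deposit is still held by the plan, and spare mass is at most the balance. An undecided agent has $b\ge1/4$, and she has set aside at most one unit, at levels below her class. The total is therefore a constant times the plan's holding cost.

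(iii) Condition on the arrivals. All fractional quantities and statuses are then deterministic, and each counter is uniform modulo 1.

An undecided agent costs $h_\ell\le4h_\ell b$ per period. For an outgoing agent, each contribution can still grow by at most $2b$. She is therefore still waiting with probability at most $2mb$. This bounds the holding costs.

Her counters fire with probabilities equal to the final values of $u_k$ and $g$. Her expected fare is at most $\rho_1+\sum_k\rho_ku_k+2\rho_\ell g$, which is $O(m)$ times her budget.

An agent stocked by (D2) has fare $\rho_\ell\le4\rho_\ell\beta$. For an agent stocked by (D1), split her fare in proportion to her deposits $\beta$ and her cover $1-\beta$. Her budget pays for the first part. It also pays for any cover she later withdraws, since she then deposits that amount.

Charge the remaining cover to the deposits it covers. Their owners have radii at least as large as hers. Credit whose cover is never withdrawn is never open again, so no deposit is charged twice in this way. The fares of stocked agents thus have rate $O(J)$. ∎

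### 4.3. Step 3: Transport between stations

The next lemma holds in every metric. Its error bound is the same at all points, which Step 4 requires. The proof appears in Appendix A.3.

**Lemma 6.** There is an absolute constant $C$ with the following property. In any finite metric space, a sequence of fractional moves can be answered online by unit moves so that, after every step:

- the fractional and integral net inflows differ by at most $C$ at each point;
- the unit moves have total length at most $C$ times that of the fractional moves.

We apply Lemma 6 to the moves of each level. By the triangle inequality, each response can be executed as direct moves from net senders to net receivers.

At each station, we transfer one item whenever the cumulative fractional transfer reaches a new integer. At each bin, we match two items with each other whenever the cumulative dump reaches a new even integer. An agent matched with a dummy is discarded.

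Each of these three roundings creates an error of $O(1)$ per bin. A bin is also affected by at most $2m$ counters, each with error $O(1)$. At level 1, at most $m$ removals have been booked but not yet executed.

By Lemma 5(i), there is therefore an $R=O(m)$ with the following property. If every bin starts with $R$ dummies, no operation ever finds a bin empty, and
$$\text{bin }\sigma\text{ holds at most }q_\sigma+2R\text{ items.}\tag{4}$$

The fractional moves have length of rate $O(m)J$. This follows from Lemma 4(i), since operations 2 and 4 cost $O(m)$ times the agent's budget.

Let $I_s$ be the rate at which items enter station $s$. Each entry is part of a move or a visit, whose length or fare includes at least $\rho_s$. Hence
$$\sum_s\rho_sI_s=O(m)J.\tag{5}$$

### 4.4. Step 4: Replacing impatient stock

Bound (4) is not yet enough. A level-$k$ station that is almost never used might hold $R$ agents of class $k$ forever. We add one rule.

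**Swap rule.** On arrival, each agent picks a level uniformly from $[m]$. If her type lies in the zone of a station of that level, she is *assigned* to that station. Just before an outgoing agent is matched, she compares her item with an item of highest class at her assigned station. If the latter has a strictly higher class, the two items trade places.

Swaps respect the levels of the bins and do not change the number of items in any bin. Steps 2 and 3 are therefore unaffected. We do not count swaps in $I_s$.

**Lemma 7.** The holding cost of the items in stations has rate $O(m^4)J$.

*Proof.* Fix a level-$k$ station $s$ and a level $j\le k$. Let $H_{s,j}$ be the number of items of class at least $j$ at $s$. Let $p_{s,j}$ be the fraction of periods that end with $H_{s,j}>0$. By (4), Lemma 5(ii), and the geometric growth of the $h_j$, the holding cost has rate at most
$$O(J)+4R\sum_{s,j}h_jp_{s,j}.\tag{6}$$

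We first find a ball of agents who can reduce $H_{s,j}$. Start at $z=s$. While some type $z'\in B(z,\rho_j(z))$ has $\rho_j(z')<\rho_j(z)/2$, replace $z$ by $z'$. Let $r=\rho_j(z)$ and $B=B(z,r)$ at termination. The radii halve at each step, so $B$ lies in the zone of $s$. Moreover,
$$r\le\rho_s<1,\qquad \Lambda_j(B)\ge h_j/r,\qquad \rho_j(x)\ge r/2\ \text{ for all }x\in B.$$

For the analysis, call an arriving agent a *cleaner* for $(s,j)$ if all of the following hold:

- her type is in $B$ and her class is at least $j$;
- she is assigned to $s$;
- the previous period ended with $H_{s,j}>0$ and with no cleaner for $(s,j)$ waiting outside the stations.

After a period that satisfies the last condition, a cleaner arrives with probability at least $h_j/(mr)$. A waiting cleaner pays at least $h_j$ per period. Hence
$$h_jp_{s,j}\le(\text{rate of cleaners' holding costs outside stations})+mr\cdot(\text{rate of cleaners}).\tag{7}$$

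Cleaners are of two kinds. The first kind reaches the swap rule holding an item of class below $j$. At that moment, either $H_{s,j}=0$ or her swap reduces $H_{s,j}$. In both cases, $H_{s,j}$ has decreased since her arrival. The stays of different cleaners are disjoint, and $H_{s,j}$ increases only when an item enters $s$. So the first kind has rate at most $I_s$.

A cleaner of the second kind either enters a bin of her own class or takes an item of class at least $j$. Either way, she visits a station of level at least $j$. Her fare is at least $r/2$.

Now sum (7) over $s$ and $j$. Each agent is a cleaner for at most one station and at most $m$ values of $j$. By Lemma 5(iii) and (5),
$$\sum_{s,j}h_jp_{s,j}\le m\cdot O(m)J+m^2\sum_s\rho_sI_s+2m^2\cdot O(m)J=O(m^3)J.$$
Substituting into (6) proves the lemma. ∎

*Proof of Theorem 1.* Lemmas 5(iii) and 7 bound all holding costs. It remains to bound matching and discarding costs.

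Follow each item from its origin through the locations of the stations and agents that hold it. By the triangle inequality, a match costs at most the total distance traveled by its two members. The same bound covers discards, since the root is at distance 1 from every type. The initial dummies add only a one-time cost.

Moves and visits contribute travel of rate $O(m)J$. A swap at $s$ contributes at most $4\rho_s$. It strictly reduces the sum of the classes stored at $s$, and this sum grows by at most $m$ per entry. By (5), swaps contribute $O(m^2)J$.

The holding policy therefore costs $O(m^4)J$. Lemmas 1 and 3 give the stated ratio. The rounding takes time polynomial in $n$ and $T$ per period, so Lemma 3 determines the running time. ∎

**Remark 1.** The algorithm also estimates the optimal value. In a normalized instance, the quantity $J+\sum_i\lambda_i\min\{c(i,i),2\}$ is always $\Omega(c^*/m^4)$, and its expectation is $O(c^*)$. It can be evaluated by sampling.

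## 5. Negative Results

**The static benchmark.** The first result shows that the approach for a single rate does not extend to two.

**Theorem 2.** For every $s\ge2$, there is an instance with two types, satisfying Assumption 1, in which $c^*=\Theta(\sqrt s)$. On this instance, the linear program (CB) of Aouad and Sarıtaç (2022) has value at most 2, and their vertex-additive policy costs at least $s/4$.

*Proof.* Let $\lambda_1=\lambda_2=s$, $\mu_1=1$, $\mu_2=s^2$, $c\equiv0$ and $c_a\equiv1$. The flow $x_{1,2}=s-1$, $x_{1,a}=x_{2,a}=1$ is feasible for (CB) and has value 2.

The vertex-additive policy matches any two agents at once, so the market is empty at least half of the time. A type-2 agent who finds it empty abandons with probability $s^2/(s^2+2s)\ge1/2$. The cost is at least $s/4$.

For an upper bound on $c^*$, match only arriving type-2 agents with waiting type-1 agents. The type-1 queue $Q$ has birth rate $s$ and, when positive, death rate $s+Q$. The drift of $Q^2$ is at most $2s-Q^2$, so $\mathbb E[Q]\le\sqrt{2s}$. The two types abandon at equal total rates, so $c^*\le2\sqrt{2s}$.

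For a lower bound, let $N_1,N_2$ count arrivals in a unit interval under $\pi^*$ in steady state. Let $a_1,a_2$ be the total abandonment rates. The excess $(N_2-N_1)^+$ is at most the sum of four counts:

- type-1 agents present initially, with mean $a_1$;
- type-2 abandonments, with mean $a_2$;
- type-2 agents present at the end, with mean $a_2/s^2$;
- type-2 agents matched with each other, with mean at most $2a_2/s$.

Thus $3c^*\ge\mathbb E[(N_2-N_1)^+]=\Omega(\sqrt s)$. ∎

**The triangle inequality.** The second result adapts the covering reduction of Yan and Varma (2026) to costs. It shows that the estimate of Remark 1 cannot extend to arbitrary costs, unless NP has randomized quasi-polynomial algorithms.

**Theorem 3.** Without Assumption 1, it is NP-hard to approximate $c^*$ within any constant factor. This holds with two abandonment rates, unit penalties, and $\Delta\le n^6$.

*Proof.* Take a set cover instance with optimum $\tau$. Create a type for each set, a type for each element, and one sink type. Assume $n\ge5$ and put $L=n^3$. The pairs $(\lambda,\mu)$ are $(L,1)$ for sets, $(2,L^2)$ for elements, and $(L^2,1)$ for the sink. A set matches its elements and the sink at cost 0, and sinks match each other at cost 0. All other matches are forbidden.

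An element that finds no covering set abandons with probability at least $L^2/(L^2+nL)\ge1/2$. So $c^*$ is at least the mean number of occupied set types plus uncovered elements. This is at least $\tau$.

Conversely, reserve one agent of each set in an optimal cover, and use these agents to serve elements. Match all other set agents with arriving sinks, and pair up unused sinks. Reserves abandon at rate at most $\tau$, and sinks at rate at most 1. The other set agents form a queue with load at most $n/L$, so they abandon at rate at most 1. Each reserve is missing for at most a fraction $(2n+1)/L$ of the time, so elements abandon at rate at most 1.

Hence $\tau\le c^*\le\tau+3$. Set cover is NP-hard to approximate within any constant factor (Dinur and Steurer 2014). ∎

## 6. Concluding Remarks

Under the triangle inequality, a constant-factor cost guarantee does not need a common abandonment rate. Any fixed number of rates suffices, at the price of a running time quasi-polynomial in $n\Delta$. We have not optimized the constants. For a single rate, the algorithm of Aouad and Sarıtaç is faster and has a better ratio. Two limitations remain.

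**Open question 1: Unboundedly many classes.** For arbitrary rates, Theorem 1 gives the ratio $O\big((1+\log(\mu_{\max}/\mu_{\min}))^4\big)$. We do not prove a ratio independent of $m$. One obstacle is that stations of all levels may keep reserves in the same region.

**Open question 2: Polynomial time.** Only Lemma 3 takes time superpolynomial in $n\Delta$. A faster constant-factor approximation of the best plan would carry over directly to Theorem 1.

## Appendix A: Additional Proofs

### A.1. Reduction to unit penalties

Draw $U$ uniformly from $[0,1)$, and group the types by $\lfloor\log_2c_a(i)+U\rfloor$. Suppose $c_a(i)\le c_a(j)$. By Assumption 1, types $i$ and $j$ are separated with probability at most $c(i,j)/(c_a(i)\ln2)$. Also, letting both agents abandon costs at most $2c_a(i)+c(i,j)$.

Modify $\pi^*$ so that agents it would match across groups are left to abandon. The expected cost of each match is multiplied by at most $1+2/\ln2<4$. Each group can run its part of this policy alone, by simulating the other groups. The optimal costs of the groups therefore sum to at most $4c^*$ in expectation.

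Within a group, raise all penalties to their maximum, which loses a factor of at most 2. Rescale this penalty to 1 and solve the group separately. None of $n$, $m$ and $\Delta$ increases. ∎

### A.2. Proof of Lemma 3

Put $N=\lceil2n\Delta\rceil$ and $T=4N^2$. Then $\mu_i\ge1/N$ and $h_k\le N$. The mean population under $\pi^*$ is at most $\sum_i\lambda_i/\mu_i\le N$.

We claim that $c^*\ge1/(4N)$. If the market is nonempty at least half of the time, abandonments have rate at least $1/(2N)$. Otherwise, at least half of the agents find it empty, and each of these abandons with probability at least $1/(2N)$. It follows that $N\le Tc^*$.

**A good plan exists.** Run $\pi^*$ in its steady state as seen by arrivals, and let period $t$ last from arrival $t$ until arrival $t+1$. Consider only the agents arriving in periods $1,\dots,T$. Record matches among them as pair actions. Record their abandonments, and their matches with older agents, as discards.

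Let $x_t$ be the conditional expectation of the period-$t$ record given $\xi_1,\dots,\xi_t$. Later types are independent of this record, so $x$ is a plan. Its vector $y_t$ is the conditional mean of the remaining agents just before arrival $t+1$.

Thus $\mathbb E[y_t]\le\bar q$. The holding cost is at most $2c^*$ per period, and $\mathbb E\|y_t\|_1\le N$ for every $t$. Discards cost at most $Tc^*+N$ in total. With Lemma 2, the plan has total cost $O(Tc^*)$.

**A good plan is close to a low-degree polynomial.** Let $S\subseteq[T]$ contain each period independently with probability $1/2$. Run $x$ on the subsequence $(\xi_t)_{t\in S}$, doing nothing in the other periods. Call the resulting actions and stocks $x_t^S$ and $y_t^S$. They satisfy
$$y^S_t=y^S_{t-1}+\mathbb 1\{t\in S\}e_{\xi_t}-Ax_t^S.$$
Hence $X_t=2\,\mathbb E_S[x_t^S]$ is a plan for the full sequence, with stocks $2\,\mathbb E_S[y_t^S]$.

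The subsequence is i.i.d., and each of its stock vectors is held for at most two periods in expectation. Action costs are therefore multiplied by at most 2, and holding costs by at most 4. The final discard costs at most $2N$. So $X$ also has total cost $O(Tc^*)$.

We use the Efron–Stein decomposition (O'Donnell 2014, Section 8.3). Every function of $\xi$ is an orthogonal sum $f=\sum_{Z\subseteq[T]}f^{Z}$, where $f^Z$ depends only on the coordinates in $Z$. The components are linear in $f$ and satisfy $\|f^Z\|_\infty\le2^{|Z|}\|f\|_\infty$. If $f$ depends only on the coordinates in $S$, then $f^Z=0$ unless $Z\subseteq S$.

A coordinate of $X_t$ has the form $f=2\,\mathbb E_S[f_S]$, where $|f_S|\le T$ and $f_S$ depends only on $S\cap[t]$. By Cauchy–Schwarz,
$$\|f^Z\|_2^2\le4\Pr[Z\subseteq S]\cdot\mathbb E_S\|f_S^Z\|_2^2.$$
Consequently,
$$\sum_{|Z|>D}\|f^Z\|_2^2\le4T^22^{-D}.\tag{8}$$

The truncation to $|Z|\le D$ is a linear combination of indicators, each specifying the types in at most $D$ periods up to $t$. Its coefficients have absolute value at most $2^{D+1}T$.

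**Optimizing over polynomials.** We now follow the low-degree method of Linial et al. (1993) and Kalai et al. (2008). For arbitrary real vectors $\tilde x_t$, define $\tilde y_t$ by the plan recursion. Measure their infeasibility by
$$\nu=\sum_t\big(\|\tilde x_t^-\|_1+\|\tilde y_t^-\|_1\big).$$

Repair $\tilde x$ online by executing the positive parts of its coordinates in a fixed order, each as far as stock permits. Let $y'$ be the stocks obtained from $\tilde x^+$ without truncation.

If type $i$ causes a truncation in period $t$, its repaired stock ends that period at 0. That stock is at least $y'_{t,i}$ plus the truncated amounts involving $i$. The total truncation is therefore at most $\sum_t\|(y_t')^-\|_1\le(2T+1)\nu$. So the repair changes $\tilde x$ by at most $(2T+2)\nu$ in $\ell_1$.

The total cost inside (2) is an affine function of the actions, with Lipschitz constant $N^{O(1)}$. For a suitable $L=N^{O(1)}$, the function
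$$F(\tilde x)=\mathrm{cost}(\tilde x)+L\nu$$
thus bounds the cost of the repaired plan. It is convex and $N^{O(1)}$-Lipschitz, and it equals the cost on feasible plans.

By (8), there is a $D=O(\log N)$ for which the truncation of $X$ has $\mathbb E[F]=O(Tc^*)$. Minimize $\mathbb E[F]$ over the box of coefficients described above. Its dimension, its diameter and the norms of the sampled subgradients are all $N^{O(D)}$.

After $M$ steps, projected stochastic subgradient descent has expected error $O(\text{diameter}\times\text{subgradient bound}/\sqrt M)$ (Nemirovski et al. 2009). So $N^{O(D)}$ steps give expected error at most $1\le Tc^*$. The repaired solution is the required plan. ∎

### A.3. Proof of Lemma 6

We use a simple way to round a real signal that starts at 0. Keep an integer, initially 0, and step it toward the signal whenever the two differ by at least 1. We call this *tracking*. The error stays below 1, and the number of steps is at most the total variation of the signal.

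**Unweighted graphs.** First suppose that moves occur along the edges of a connected graph on a vertex set $V$, and that every edge has length 1.

Following Kiefer and Wolfowitz (1960), choose edge weights $w\ge0$ of total $|V|-1$ that maximize the determinant of the reduced Laplacian. The derivative of its logarithm in $w_e$ is the effective resistance $R_e$, and $\sum_ew_eR_e=|V|-1$. Optimality therefore gives $R_e\le1$ for every edge, with equality when $w_e>0$.

By Kirchhoff's theorem, $w_e=w_eR_e$ is the probability that $e$ lies in a $w$-weighted random spanning tree. Orient these trees toward a fixed vertex. This splits each weight as $w_{uv}=w_{u\to v}+w_{v\to u}$, with total outgoing weight at most 1 at each vertex.

Below we only need outgoing weight at most 2 and $R_e\le1$. With this slack, suitable weights can be found by semidefinite programming in polynomial time. Let $W_v$ be the incoming weight at $v$.

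Let $z$ be the vector of fractional minus integral net inflows, and let $\mathcal L$ be the weighted Laplacian. Put $\phi=\mathcal L^+z$ and $\Phi=\frac12z^\top\mathcal L^+z$. While some edge has $\phi_v-\phi_u>1$, make a unit move from $u$ to $v$. This reduces $\Phi$ by at least $1-R_{uv}/2\ge1/2$.

When no such edge remains, a fractional move of mass $a\le1$ raises $\Phi$ by at most $a+a^2/2\le3a/2$. Larger moves can be split. The number of unit moves is thus at most three times the fractional mass moved. After each response,
$$|z_v|=|(\mathcal L\phi)_v|\le\sum_uw_{uv}\le2+W_v.$$

To make this bound uniform, give each vertex $v$ a set of $\lfloor W_v\rfloor$ slots located at its neighbors, with at most two slots at any vertex. The weights $w_{u\to v}$ provide a fractional assignment of this kind, so an integral one exists.

Track $z_v$, clipped to $[-\lfloor W_v\rfloor,\lfloor W_v\rfloor]$. Shift the tracked amount of error into the slots of $v$, at most one unit per slot. Each tracking step takes one unit move along an edge. The extra moves are bounded by the total variation of $z$, and every vertex now has error $O(1)$.

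**General metrics.** We use a hierarchy of nets, and spread its load as in the bounded-degree spanners of Chan et al. (2005).

Scale so that all distances exceed 1. Let $V_0$ be the whole space, and let $V_{i+1}$ be a maximal subset of $V_i$ with pairwise distances above $2^{i+1}$. Let $G_i$ join the points of $V_i$ at distance at most $8\cdot2^i$. Each point of $V_i\setminus V_{i+1}$ has a *parent* in $V_{i+1}$ within distance $2^{i+1}$.

Create a node $(p,i)$ whenever $p$ has a neighbor in $G_i$. If $p\notin V_{i+5}$, locate this node at $p$. Otherwise, locate it at a $G_i$-neighbor of $p$. Points of $V_{i+5}$ are more than $32\cdot2^i$ apart, so this neighbor lies outside $V_{i+5}$ and serves no other such $p$. A point belongs to $V_i\setminus V_{i+5}$ for at most five values of $i$. It therefore hosts at most ten nodes.

Connect the nodes of scale $i$ by the edges of $G_i$. Connect each point $p$ and its nodes $(p,i)$ in a *vertical* path, by increasing $i$. An edge whose higher endpoint has scale $i$ has length $O(2^i)$.

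Consider a fractional move between points at distance in $(2^i,2^{i+1}]$. Their ancestors in $V_i$ are within $6\cdot2^i$ of each other, so they are equal or adjacent in $G_i$. Route the move up along vertical and parent edges, across, and down again. This uses $O(1)$ edges at each scale up to $i$, so its length grows by a constant factor.

Round the net flow on each vertical edge by tracking. Round the flows in each component of each $G_i$ by the procedure for unweighted graphs. The total length again grows by a constant factor. Every node has error $O(1)$, and every point hosts at most ten nodes. ∎
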